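# UNIVERSAL OSCILLATIONS NEAR ZERO ENERGY FOR GROWING REGULAR LATTICES OF NON-GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a particle with $N$ internal states hopping on a connected bipartite lattice of $L$ sites, each with the same fixed number $d\ge2$ of neighbours. The links carry independent complex $N\times N$ matrices with weight $\exp(-N\,{\rm Tr}\,V(C^\dagger C))$. Brézin, Hikami and Zee conjectured that near zero energy the density of states has a Bessel form, in which $V$ only sets the scale. We prove this, in the sense of weak convergence, for every continuous $V$ growing faster than the logarithm, and we compute the scale. We also obtain all correlation functions and the joint law of the smallest eigenvalues. The lattice may grow with $N$, provided $L=o(N)$. For the class of all such lattices this range is optimal up to logarithms: the conclusion fails for a Gaussian ring with $N$ odd and $L\gg N\log^2N$.

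## 1. Introduction

The spectrum of a Hamiltonian which only connects two sublattices is symmetric about zero. For a single complex Gaussian block, the eigenvalues closest to zero form the Bessel process, whose density vanishes at the origin and then oscillates [2, 3]. Brézin, Hikami and Zee [1] found the same oscillation for Gaussian matrices on a fixed ring or periodic square lattice, by a saddle-point calculation. For one block they checked that it survives a quartic perturbation to first order. They conjectured that it holds on a lattice for any potential $V$, with an undetermined scale $F(V)$.

The one-block problem is now well understood. Polynomial potentials were treated by orthogonal polynomials in [4, 5, 6], and independent entries by Tao and Vu [7]. Che and Lopatto [8] obtained the law of the least singular value for sparse and weakly correlated matrices, and for a sum of two invariant matrices under regularity assumptions. Other patterns of Gaussian blocks can give different limits at the origin [9].

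For structured models away from the hard edge, bulk universality is known for polynomials in Wigner matrices [10] and for Gaussian block band matrices [11]. The work closest to ours in method is that of Han [12], who determined the complex eigenvalue statistics of a non-Hermitian Gaussian ring on both sides of the threshold $L\sim N$.

These results do not reach a lattice of non-Gaussian invariant matrices. Such a model has no known joint eigenvalue density, its entries are dependent, and most of its blocks vanish. A single link need not even have small singular values. We prove the conjecture for all connected regular bipartite lattices of fixed degree with $L=o(N)$.

The reason for universality is local. Solve the zero-energy equation with a source at one site. The $d$ contributions arriving at that site nearly cancel. If a few rows of the $d$ links are multiplied by roots of unity, the cancellation in these rows is destroyed, and what remains is Gaussian. This operation does not change the distribution of the links, so it identifies the local statistics. One must also show that the solution spreads evenly over the lattice, which is where the size of the lattice matters.

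For this we use a Kac–Rice formula and expand its Jacobian into positive terms. Kac–Rice formulas for eigenvectors of Gaussian matrices appear in [13, 12], and [12] also expands the Jacobian and differentiates the resulting density. We replace the Gaussian identities used there by estimates for one link with arbitrary singular values. The passage from a finite corner of the inverse matrix to its singular values is an idea of [7].

Section 2 states the result. We treat one link in Section 3 and the lattice in Sections 4 and 5, and complete the proof in Section 6. Section 7 concerns long rings. An integration over all the lattice variables is left to the appendix.

## 2. The lattice model and the result

Take a connected $d$-regular bipartite graph, with $d\geq2$ fixed. It has $n$ sites $x$ on one sublattice and $n$ sites $y$ on the other, and $L=2n$. The links $e=(x,y)$ carry independent copies $C_e$ of a complex $N\times N$ random matrix $C$. Let $D$ be the $nN\times nN$ matrix with blocks $D_{xy}=C_e$ on the links and zero elsewhere, and put

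$$M=\begin{pmatrix}0&D^\dagger\\ D&0\end{pmatrix},\qquad \rho(\mu)=\mathbb E\,\frac1{NL}{\rm Tr}\,\delta(\mu-M).\tag{2.1}$$

The eigenvalues of $M$ are $\pm\lambda_j$, where $\lambda_1\le\lambda_2\le\cdots$ are the singular values of $D$.

Let $s_1,\dots,s_N$ be the eigenvalues of $C^\dagger C$, and $\nu_N$ their mean empirical measure. We assume:

- **(H1)** $C$ is almost surely invertible, and its law is invariant under left and right multiplication by unitary matrices.
- **(H2)** $\nu_N$ converges weakly to a probability measure $\nu$ on $(0,\infty)$ which is not a point mass.
- **(H3)** There is $c_0>0$ such that $\mathbb P(|N^{-1}\sum_i\Phi(s_i)-\int \Phi\,d\nu_N|>r)\le2e^{-c_0Nr^2}$ for all measurable $0\le \Phi\le1$ and all $r>0$.

These conditions hold for $P(C)\propto\exp(-N\,{\rm Tr}\,V(C^\dagger C))$ whenever $V$ is continuous on $[0,\infty)$ and $V(s)/\log s\to\infty$. Indeed, $\nu_N$ then converges to the equilibrium measure [14, §5.5], which has finite logarithmic energy and hence no atoms. Moreover $\mathbb E\prod_ie^{t\Phi(s_i)}$ is the determinant of a positive $N\times N$ matrix of trace $N\int e^{t\Phi}d\nu_N$. It is therefore at most $(\int e^{t\Phi}d\nu_N)^N$, and Hoeffding's argument gives (H3). The same bound holds if the $s_i$ are deterministic, or independent.

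Define $\tau_*>0$ and $F$ by

$$\int\frac{s}{s+\tau_*}\,d\nu(s)=\frac1d,\qquad F=\frac{d-1}{2d\sqrt{\tau_*}}.\tag{2.2}$$

Let $\zeta_1<\zeta_2<\cdots$ be the Bessel process. It is the limit of $2N$ times the smallest singular values of an $N\times N$ complex Gaussian matrix with entries of variance $1/N$, and its density is $\frac\zeta2[J_0^2(\zeta)+J_1^2(\zeta)]$ [2, 3].

**Theorem 1.** *Assume (H1)–(H3). Let $N\to\infty$ along any sequence of connected $d$-regular bipartite lattices with $d\ge2$ fixed and $L/N\to0$. Then, for every $k$,*

$$2NLF\,(\lambda_1,\dots,\lambda_k)\longrightarrow(\zeta_1,\dots,\zeta_k)\quad\text{in law.}\tag{2.3}$$

*All correlation functions of the points $2NLF\lambda_j$ converge to those of the Bessel process, when integrated against continuous functions of compact support. In the same sense,*

$$\frac1{2F}\,\rho\Big(\frac{\zeta}{2NLF}\Big)\longrightarrow\frac{|\zeta|}2\big[J_0^2(\zeta)+J_1^2(\zeta)\big].\tag{2.4}$$

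Equation (2.4) is the form conjectured in [1], apart from a numerical prefactor which is fixed here by the normalization (2.1). For Gaussian links $\tau_*=(d-1)^2/d$, so $\zeta=NL\mu/\sqrt d$. For $d=2$ and $d=4$ these are the scaling variables found in [1].

We rescale $C$, by a factor which converges as $N\to\infty$, so that the first equation of (2.2) with $\nu_N$ in place of $\nu$ is solved by $d-1$. Then $1/(2F)$ equals

$$\gamma=d/\sqrt{d-1}.$$

Throughout, $N$ is large, and the positive constants $c,K$ do not depend on $N$ or on the lattice. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

The matrix $D$ is almost surely invertible. To see this, multiply the links by independent phases. Then $\det D$ is a polynomial in these phases, and any perfect matching of the lattice supplies a non-zero coefficient.

## 3. A single link

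**3.1 The quantities needed**

Fix the $s_i$, so that $C=U\,{\rm diag}(\sqrt{s_i})\,U'$ with independent Haar unitaries. For $\tau>0$ put $\pi_i=s_i/(s_i+\tau)$. Let $\alpha$ and $v$ be the empirical mean and variance of the $\pi_i$, and let $v'=\alpha(1-\alpha)-v$, which is the mean of $\pi_i(1-\pi_i)$.

For $l=1,2$, let $\eta^{(l)}$ be the deviation of $N^{-1}\sum\pi_i^l$ from its expectation, at $\tau=d-1$. Write $\eta=(\eta^{(1)},\eta^{(2)})$. For $\tau=d-1$ and $\eta=0$ we have $\alpha=1/d$, and the corresponding values $v_0,v_0'$ are bounded below by (H2). Set

$$\kappa'=(v_0+v_0')/v_0,\qquad\kappa=v_0'\kappa'.$$

These numbers are deterministic and of order one.

Let $\psi$ be a fixed unit vector, let $w=C\psi$, and let $f$ be the density of $u=\log|w|^2$. Let $\tilde C$ be the restriction of $C$ to $\psi^\perp$. With $e_m$ the elementary symmetric polynomial of the $s_i$, define

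$$\bar e_m=e_m\Big/\binom Nm,\qquad\Gamma_m=\frac1{\bar e_m}\,\mathbb E\big[\wedge^m(\tilde C\tilde C^\dagger)\,\big|\,w\big],\qquad\check m=\frac mN-\frac1d$$

for $0\le m\le N-1$. Thus $\Gamma_m$ is a positive operator on $\wedge^m\mathbb C^N$.

**Lemma 1.** *There is $\delta_0>0$ such that the following holds when $|\eta|\le\delta_0$. The functions $\log f(u)$ and $\log\bar e_m$ are concave, and $\|\Gamma_m\|\le N$. In the range $|u|,|\check m|\le\delta_0$,*

$$N^{-1}(\log f)'(u)=1/d-\kappa u+\kappa'\eta^{(1)}+O(u^2+|\eta|^2+1/N),\tag{3.1}$$

$$\log(\bar e_{m+1}/\bar e_m)=-\check m/\kappa+O(\check m^2+|\eta|+1/N).\tag{3.2}$$

*In the same range $c\le\Gamma_m\le K$, and $\Gamma_m$ is a $K$-Lipschitz function of $(u,w/|w|)$ in operator norm.*

The rest of this section proves the lemma.

**3.2 The length of $w$**

Suppose first that the $s_i$ are distinct. The eigenvalues $t_j$ of the compression of $(C^\dagger C)^{-1}$ to $\psi^\perp$ interlace the $1/s_i$, with density proportional to $\prod_{i<j}|t_i-t_j|$ [15]. In the variables $\log t_j$ this is a log-concave measure on a box. By Cramer's rule $u=\sum\log s_i+\sum\log t_j$. Hence $f$ is log-concave, by Prékopa's theorem. Repeated $s_i$ follow by a limit.

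We say that $\tau$ is matched to $u$ if $e^u=\tau\alpha/(1-\alpha)$. Along this curve $d\alpha/d\log\tau=-v'$ and $du/d\log\tau=v/(v+v')$. So near $\tau=d-1$ any one of $\tau,\alpha,u$ can serve as the parameter, and Taylor expansion gives

$$\alpha=1/d-\kappa u+\kappa'\eta^{(1)}+O(u^2+|\eta|^2).\tag{3.3}$$

We have $e^u=\sum q_is_i$, where $q_i=|(U'\psi)_i|^2$ is uniform on the simplex. For fixed $\tau$ change variables to

$$p_i=q_i\frac{s_i+\tau}{e^u+\tau},\qquad z=\sum_ip_i\pi_i=\frac{e^u}{e^u+\tau}.$$

The density of $p$ is proportional to $(1-z)^{-N}$. Therefore $f(u)\propto z(1-z)^{1-N}B(z)$, where $B$ is the density of $\sum p_i\pi_i$ for uniform $p$. Writing a uniform $p$ as a normalized vector of independent exponential variables, we obtain

$$B(z)=\frac{N-1}{2\pi}\int\varphi(k)\,dk,\qquad B(z)\,\mathbb E[p_j|z]=\frac1{2\pi}\int\frac{\varphi(k)\,dk}{1-ik(\pi_j-z)},\tag{3.4}$$

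where $\varphi(k)=\prod_l(1-ik(\pi_l-z))^{-1}$.

We evaluate these integrals, and their $z$-derivatives at fixed $\tau$, at the matched point $z=\alpha$. There

$$e^{-Nk^2/2}\le|\varphi|\le(1+k^2)^{-Nv/2},\qquad\arg\varphi=O(N|k|^3),\qquad\partial_z\varphi=-iNk(1+O(k^2))\varphi.$$

Since $|\varphi|$ is even, it follows that

$$\int\varphi\asymp N^{-1/2},\qquad\int k\varphi=O(N^{-3/2}),\qquad\int|k|^l|\varphi|=O(N^{-(l+1)/2}).$$

Both expressions in (3.4) thus have bounded logarithmic derivatives. Uniformly in $j$,

$$N\,\mathbb E[p_j|z]=1+O(N^{-1/2}),\qquad\partial_z\log\mathbb E[p_j|z]=O(1).\tag{3.5}$$

We also get $(\log f)'=N\alpha+O(1)$, which with (3.3) proves (3.1).

**3.3 The minors**

Concavity of $\log\bar e_m$ is Newton's inequality. The numbers $e_m\tau^{-m}$ are proportional to the law of a sum of independent Bernoulli variables with means $\pi_i$. Every mode of such a sum lies within one of its mean [16]. At $\tau=e_{m+1}/e_m$ the integer $m$ is a mode, so $\alpha=m/N+O(1/N)$. Since $\bar e_{m+1}/\bar e_m=\tau(m+1)/(N-m)$, equation (3.3) gives (3.2).

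Let $r_i\in[0,1]$ be the ratio of $e_m$ with $s_i$ omitted to $e_m$. The same argument, applied with $s_i$ omitted, gives $r_i=1-\pi_i+O(\delta_0)$ in the stated range.

The operator $\Gamma_m$ commutes with the unitaries fixing $w$. It is therefore a scalar on each of the two inequivalent irreducible subspaces $\wedge^mw^\perp$ and $w\wedge(\wedge^{m-1}w^\perp)$. With $\Pi$ the projection on $w^\perp$, Schur complements give

$$\det(t+\tilde C^\dagger\tilde C)=\sum_iq_i\prod_{j\ne i}(t+s_j),\qquad\det(t+\tilde C^\dagger\Pi\tilde C)=e^{-u}\sum_iq_is_i\prod_{j\ne i}(t+s_j).$$

The coefficients of these polynomials are the traces of $\wedge^m(\tilde C\tilde C^\dagger)$ on the whole space and on the first subspace. For $m\geq1$ the two scalars are thus

$$\frac N{N-m}\sum_i\mathbb E[p_i|z]\,r_i\frac{\pi_i}z,\qquad\frac Nm\sum_i\mathbb E[p_i|z]\,r_i\Big(\frac{1-\pi_i}{1-z}-\frac{\pi_i}z\Big),\tag{3.6}$$

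while $\Gamma_0=1$. Both sums are always at most one, so $\|\Gamma_m\|\le N$.

In the stated range, (3.5) shows that the sums have bounded derivatives. They equal $v'/\alpha$ and $v/(\alpha(1-\alpha))$ up to $O(\delta_0)$, and so are bounded below. Finally, the projection on the second subspace is exterior multiplication by $w/|w|$ composed with its adjoint, and this is Lipschitz in $w/|w|$. Lemma 1 is proved.

## 4. Use of exterior algebra

**4.1 The law of a solution**

Fix a source $b\neq0$ supported on one or two sites $x$. Put

$$\psi=D^{-1}b,\qquad w_e=C_e\psi_y,\qquad u_e=\log(|w_e|^2/|\psi_y|^2).$$

Let $\mathcal H=N\sum_e|\eta_e|^2$. By (H3), $\mathbb Ee^{c\mathcal H}\le e^{Kn}$. We fix a sufficiently small constant $\delta\ll\delta_0$, and condition on singular values of the links for which $\mathcal H\le\delta^2N$.

For a function $\Phi\geq0$ of the links, the Kac–Rice formula reads

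$$\mathbb E\,\Phi={\rm const}\int d\psi\,dw\prod_x\delta\Big(\sum_{e\ni x}w_e-b_x\Big)\prod_e\frac{f_e(u_e)}{|w_e|^{2N}}\ \mathbb E_0\big[\Phi\,|\det D|^2\big].\tag{4.1}$$

Under $\mathbb E_0$ the links are independent, and $C_e$ is conditioned on $C_e\psi_y=w_e$.

To justify (4.1), work on the product of the unitary groups and the space of $\psi$. Restrict to the open set where $D$ is invertible and $\psi_y$, $C_e^\dagger C_e\psi_y$ are linearly independent for every link. There the maps to $D\psi$ and to $(\psi,w)$ are submersions. By the coarea formula we may integrate $\Phi|\det D|^2\delta(D\psi-b)$ first over $\psi$, or first at fixed $(\psi,w)$. This gives (4.1) with the left side restricted to that set. The right side is positive for $\Phi=1$ (Appendix A). The excluded configurations therefore form a proper analytic subset of a connected manifold, and have probability zero.

**4.2 Expansion of the determinant**

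At each $y$ use the basis consisting of $\psi_y$ and an orthonormal basis of $\psi_y^\perp$. The image of $\psi_y$ under $D$ is the vector $\omega_y$ whose blocks are the $w_e$, $e\ni y$. Put $\omega=\bigwedge_y\omega_y$.

Each of the other $N-1$ columns at $y$ is a sum of columns of the matrices $\tilde C_e$, $e\ni y$. Expand the determinant by assigning each such column to one link. Different assignments are orthogonal under $\mathbb E_0$, since the columns of the $\tilde C_e$ have independent uniform phases.

Suppose link $e$ receives $m_e$ columns. Their wedge product has second-moment matrix $\bar e_{m_e}\Gamma_e/\binom{N-1}{m_e}$, where $\bar e_{m_e}$ and $\Gamma_e=\Gamma_{m_e}$ refer to that link. Counting the assignments gives

$$\mathbb E_0|\det D|^2={\rm const}\prod_y|\psi_y|^{-2}\sum_m\prod_e\big[\bar e_{m_e}(N-1-m_e)!\big]\,\langle\omega;\Gamma\rangle_m.\tag{4.2}$$

The sum is over $m_e\ge0$ with $\sum_{e\ni y}m_e=N-1$. The bracket means $\mathbb E|\omega\wedge\bigwedge_e\xi_e|^2$, for independent $\xi_e\in\wedge^{m_e}\mathbb C^N$ placed in the block $x$ of $e$, with second-moment matrices $\Gamma_e$. It is linear and monotone in each $\Gamma_e$. It involves only the component $\omega^{(j)}$ of $\omega$ which has degree $j_x=N-\sum_{e\ni x}m_e$ in each block $x$. This component vanishes unless one can choose a link $e(y)$ at each $y$ so that exactly $j_x$ chosen links end at $x$.

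All terms of (4.2) are non-negative. We may therefore treat $m$ as an additional random variable.

**4.3 Radial variables**

Let $a_e\in\mathbb R^{d-1}$, $e\ni x$, be the unit vertices of a regular simplex. Then $\sum a_e=0$ and $\frac{d-1}d\sum a_ea_e^T=1$. Choose unit vectors $\hat b_x$ with $b_x=|b_x|\hat b_x$, and write

$$|\psi_y|^2=e^{\theta_y},\qquad w_e=e^{h_x/2}\hat w_e,\qquad\hat w_e=O_xA_x^{1/2}a_e+z_e\hat b_x.$$

Here $O_x:\mathbb C^{d-1}\to\hat b_x^\perp$ is an isometry, and $A_x>0$ has trace $d-1$. The constraint in (4.1) says that $z_x=(z_e)_{e\ni x}$ has the form

$$z_x=z_x'+\frac{\beta_x}d(1,\dots,1),\qquad\sum_{e\ni x}z'_e=0,\qquad\beta_x=|b_x|e^{-h_x/2}.$$

With $g_e=h_x-\theta_y$ we have $u_e=g_e+\log(a_e^TA_xa_e+|z_e|^2)$.

The volume elements are $e^{N\theta_y}d\theta_y$ and $e^{N(d-1)h_x}(\det A_x)^{N-d}dh_x\,dA_x\,dz'_x$, times uniform angular measures. Hence the density of $(\theta,h,A,z',m)$ and the angles is

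$$W={\rm const}\prod_e\big[\tilde f_e(u_e)\,\bar e_{m_e}(N-1-m_e)!\big]\prod_x\frac{e^{-NS_x}}{(\det A_x)^{d}}\;e^{\sum_yg_{e(y)}}\,\langle\hat\omega;\Gamma\rangle_m.\tag{4.3}$$

In this formula $\hat\omega$ is built from the $\hat w_e$, we have put $\tilde f(u)=e^{-Nu/d}f(u)/f(0)$, and

$$S_x=\frac{d-1}d\sum_{e\ni x}\log(a_e^TA_xa_e+|z_e|^2)-\log\det A_x.$$

Let $\overline W\ge W$ be obtained by replacing each $\Gamma_e$ by its norm. With $\chi(r)=\min(r^2,|r|)$, define the energy

$$\mathcal E=N\sum_e[\chi(g_e)+\check m_e^2]+N\sum_xE_x,\qquad E_x=\log(1+|z_x|^2)-\log\det A_x\ge0.$$

**Lemma 2.** *With constants independent of $b$ and $\delta$, we have $\sum_m\int\overline W\,e^{c\mathcal E}\le e^{K(n+\mathcal H)}$.*

The proof is in Appendix A. Set $\mathcal E=\infty$ when $\mathcal H>\delta^2N$. Averaging over the singular values, we find

$$\mathbb P(\mathcal E+\mathcal H>t)\le e^{Kn-c\min(t,N)}.\tag{4.4}$$

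Call a configuration *good* if $\mathcal E+\mathcal H\le\delta^2N$. Since $n=o(N)$, this fails with probability at most $e^{-cN}$. In a good configuration all the quantities $g_e,u_e,\check m_e,\eta_e,A_x-1,z_x$ are $O(\delta)$, so Lemma 1 applies to every link.

**Lemma 3.** *In this region, at fixed angles, $\log\langle\hat\omega;\Gamma\rangle_m$ has bounded derivatives with respect to each $g_e$ and each $A_x$. It also has bounded derivatives under dilation of $z_x$, and under dilation of $\beta_x$ at fixed $z'_x$.*

*Proof.* An infinitesimal change of size $t$ of one of these kinds moves the $u_e$ at one site by $O(t)$. It replaces the $\hat w_e$ there by $T\hat w_e$, where $T-1$ has trace norm $O(t)$. For a change of $A$ to $A'$, take $T=OA'^{1/2}A^{-1/2}O^\dagger+1-OO^\dagger$. For the two dilations take $T=1+t\hat b\hat b^\dagger$ and $T=1+t\hat b(\hat b-p)^\dagger$, where $p\perp\hat b$ is a bounded vector with $p^\dagger\hat w_e=z'_e$.

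Applying $T$ to $\hat\omega$ is equivalent to multiplying the bracket by $|\det T|^2$ and applying $T^{-1}$ to the $\xi_e$, $e\ni x$. A rank-one generator acts on the exterior algebra as a contraction followed by an exterior multiplication, so its norm does not increase. Hence $\|\wedge^mT^{-1}-1\|=O(t)$ uniformly in $m$. By Lemma 1, each of the $d$ operators $\Gamma_e$ changes by a factor $1+O(t)$ as a quadratic form. Monotonicity of the bracket gives the claim. ∎

## 5. Equidistribution over the lattice

Put $\varepsilon=\sqrt{n/N}$ and $Z=D^{-1}$. Fix a link $(x_0,y_0)$, and attach the $d$ different $d$-th roots of unity $\phi_e$ to the links $e=(x_0,y)$. Define the $N\times N$ matrices

$$Y_e=C_eZ_{yx_0},\qquad Y=\sum_{e\ni x_0}\phi_eY_e.$$

Note that $\sum_eY_e=1$.

**Proposition.** *For every source on at most two sites, all $y,y'$, and $0\le r\le N$,*

$$\mathbb P(|\theta_y-\theta_{y'}|>\varepsilon r)\le Ke^{-cr}.\tag{5.1}$$

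*If $b$ is supported at $x_0$, the same bound holds for $\log\big(|Yb|^2/(\gamma^2|\psi_{y_0}|^2)\big)$.*

The second assertion follows from (4.4). Indeed $Yb=\sum\phi_ew_e$ and $|\sum\phi_ea_e|=\gamma$, so in a good configuration the logarithm is $O(\sqrt{\mathcal E/N})$. We prove the first by two changes of variables.

**5.1 The source**

Let $\mathcal Z=N\sum|z_x|^2$, summed over the support of $b$. Add $\log4$ to all $\theta_y$ and $h_x$, and halve $z'_x$ on the support. This halves $z_x$ there, leaves the other local variables unchanged, and has a constant Jacobian.

Start from a good configuration. The term $-N\sum S_x$ increases by at least $c\mathcal Z$. By (3.1) the factors $\tilde f_e$ change by $e^{O(\delta\mathcal Z)}$, and by Lemma 3 the bracket changes by a bounded factor. Since $W$ has total mass one,

$$\mathbb E[e^{c\mathcal Z};\ \text{good}]\le K.\tag{5.2}$$

**5.2 A harmonic shift**

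The next step is in the spirit of the harmonic shifts used for spin systems [17]. Put $B_x=A_x-1$. At $z=0$, the quadratic part of the action at site $x$ is $N$ times

$$\mathcal Q_x=\frac\kappa2\sum_{e\ni x}(g_e+a_e^TB_xa_e)^2+\frac{d-1}{2d}\sum_{e\ni x}\big[|B_xa_e|^2-(a_e^TB_xa_e)^2\big].\tag{5.3}$$

The second sum vanishes only if every $a_e$ is an eigenvector of $B_x$. No two $a_e$ are orthogonal and $B_x$ is traceless, so this forces $B_x=0$. Thus $\mathcal Q_x$ is positive definite in $(g,B_x)$.

Minimize $\mathcal Q_x$ over $h_x$ and $B_x$. The result is symmetric in the $d$ neighbouring $\theta$'s and vanishes exactly on constants. It is therefore the energy of an electrical network in which each pair of neighbours of $x$ is joined by the same conductance, of order one. Together these networks form a connected network on the sites $y$.

Let $\dot\theta$ be the voltage of a unit current from $y$ to $y'$, with $\dot\theta_{y'}=0$, and let $\dot h,\dot B$ be the corresponding minimizers. Let $\partial$ be the derivative in this deterministic direction, at fixed $z'$, $m$ and angles. Then, identically,

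$$\partial\sum_x\mathcal Q_x=\theta_y-\theta_{y'}.$$

No bond carries a current larger than one. Hence $\dot g_e$ and $\dot B_x$ are $O(1)$, while $\dot\theta$ and $\dot h$ are $O(n)$.

Now differentiate (4.3), using (3.1) and Lemma 3. The Taylor remainders are bounded by the local terms of $\mathcal E+\mathcal H$, plus $O(1)$ per site. At the source sites there is an additional contribution, because $\partial\log\beta_x=O(n)$ and so $\partial|z_e|^2=O(n|z_x|^2)$. We obtain

$$\partial\log W=-N(\theta_y-\theta_{y'}-\Xi)+O(n+\mathcal E+\mathcal H+n\mathcal Z),\tag{5.4}$$

where $\Xi=\kappa'\sum_e(\dot g_e+a_e^T\dot B_xa_e)\eta^{(1)}_e$.

Translate a good configuration by $-(nN)^{-1/2}$ times this direction. Along the way $\theta_y-\theta_{y'}$ changes by $O(\varepsilon)$, the energy stays below $K(\mathcal E+1)$, and $\mathcal Z$ changes by a bounded factor. So $\log W$ increases by at least

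$$\frac{\theta_y-\theta_{y'}-\Xi}\varepsilon-K\Big(1+\frac{\mathcal E+\mathcal H}{\sqrt{nN}}+\varepsilon\mathcal Z\Big).\tag{5.5}$$

The $\eta_e^{(1)}$ are independent and centred, so (H3) gives $\mathbb P(|\Xi|>\varepsilon r/4)\le2e^{-cr^2}$. By (4.4) and (5.2), the configuration is good and the last term of (5.5) is at most $r/4$ in size, except with probability $Ke^{-cr}$.

On the rest of the event $\theta_y-\theta_{y'}>\varepsilon r$, the translation multiplies $W$ by at least $e^{r/2}$. That part has probability at most $e^{-r/2}$. Exchanging $y$ and $y'$ completes the proof of (5.1).

**5.3 From vectors to matrices**

We write $\varrho$ for any random variable whose $L^l$ norm is $O_l(\varepsilon)$ for each fixed $l$, after removal of an event of probability $Ke^{-cN}$. All such bounds will be uniform in the sites. Sums, products and averages over sites of such variables are then of the same type.

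Let $P,P'$ be two of the positive quadratic forms in $b$ compared by the Proposition, and let $\Delta=P'-P$. For a standard complex Gaussian $b$ independent of $D$, the variable $b^\dagger\Delta b$ has second moment $({\rm Tr}\,\Delta)^2+\|\Delta\|_2^2$. Its fourth moment is at most $K$ times the square of this. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,

$$|b^\dagger\Delta b|\ge c(|{\rm Tr}\,\Delta|+\|\Delta\|_2)\quad\text{and}\quad b^\dagger Pb\le K\,{\rm Tr}\,P.$$

The Proposition now shows that $(|{\rm Tr}\,\Delta|+\|\Delta\|_2)/{\rm Tr}\,P$ exceeds $K(e^{\varepsilon r}-1)$ with probability at most $Ke^{-cr}$, for $r\le N$. This ratio is therefore a $\varrho$.

The same applies to $D^\dagger$, which is a model of the same kind. Comparing traces gives $\gamma^2\|Z_{yx}\|_2^2=(1+\varrho)\|Y\|_2^2$ for all $x,y$. It follows that each of the matrices

$$Z_{yx}^\dagger Z_{yx'}-Z_{y_0x}^\dagger Z_{y_0x'},\qquad Z_{y_0x}Z_{y_0x}^\dagger-Z_{y_0x_0}Z_{y_0x_0}^\dagger,\qquad\gamma^2Z_{y_0x_0}^\dagger Z_{y_0x_0}-Y^\dagger Y$$

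has Hilbert–Schmidt norm at most $\varrho\|Y\|_2^2$.

Let $Z_0$ be the block row $y_0$ of $Z$. Summing over the blocks, we get

$$\|Z^\dagger Z-nZ_0^\dagger Z_0\|_2\le n^2\varrho\|Y\|_2^2,\qquad\|Z_0Z_0^\dagger-nZ_{y_0x_0}Z_{y_0x_0}^\dagger\|_2\le n\varrho\|Y\|_2^2.$$

By Weyl's inequality and the comparison of traces,

$$\max_{j\le N}\Big|\frac{\gamma^2\sigma_j(Z)^2}{n^2}-\sigma_j(Y)^2\Big|\le\varrho\|Y\|_2^2,\qquad\gamma^2\|Z\|_2^2=(1+\varrho)\,n^2\|Y\|_2^2.\tag{5.6}$$

The problem is thus reduced to the single matrix $Y$.

## 6. The eigenvalues near the origin

**6.1 Rotating one row**

Multiplying all links at $x_0$ on the left by one unitary matrix conjugates $Y$. It preserves the law of $D$ and all the $\lambda_j$. A fixed orthonormal frame at $x_0$ may therefore be treated as a uniformly random one.

For a fixed matrix $P\neq 0$ and a uniform unit vector $b$,

$$\mathbb P\big(N|b^\dagger Pb|\le r(|{\rm Tr}\,P|+\|P\|_2)\big)\le K\sqrt r+Ke^{-cN}.\tag{6.1}$$

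This follows from the Carbery–Wright inequality [18]: a quadratic polynomial in Gaussian variables is smaller than $r$ times its $L^2$ norm with probability at most $K\sqrt r$.

Now fix a unit vector $b$ at $x_0$, and let $t_e=b^\dagger Y_eb$. Multiply the row $b^\dagger C_e$ of each link at $x_0$ by an independent uniform phase $e^{i\vartheta_e}$. This preserves the law of $D$. It only rescales $\psi$, and $t_e$ becomes $e^{i\vartheta_e}t_e/\sum_{e'}e^{i\vartheta_{e'}}t_{e'}$. Averaging over $\vartheta_e$ shows that, whatever the initial $D$, the new matrices satisfy

$$\mathbb P_\vartheta(|b^\dagger Y_eb|>t)\le K/t.\tag{6.2}$$

By polarization, every fixed entry of $Y_e$ is tight. By (6.1), $\|Y_e\|_2=O_{\mathbb P}(N)$, and hence $|Y_eb|=O_{\mathbb P}(\sqrt N)$.

**6.2 The square of $Y$ is negligible**

We show that, in probability,

$$N^{-1}{\rm Tr}\,Y\to0,\qquad N^{-2}{\rm Tr}\,Y^2\to0,\qquad N^{-2}\|Y^2\|_2\to0.\tag{6.3}$$

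Use Section 4 with a unit source $b$ at $x_0$. Splitting $C_e$ along $\psi_y$ and $\psi_y^\perp$ gives

$$Y_e=\tilde Y_e+w_e\ell_e^\dagger,\qquad\ell_e^\dagger=\psi_y^\dagger Z_{yx_0}/|\psi_y|^2.$$

Put $\tilde Y=\sum\phi_e\tilde Y_e$. Replacing $\tilde C_e$ by $(1+t\phi_e)\tilde C_e$ at $x_0$ multiplies $\det D$ by $\det(1+t\tilde Y)$. It multiplies each of the orthogonal terms of Section 4.2 by $\prod(1+t\phi_e)^{m_e}$. Compare the coefficients of $t$ and $t^2$. On the event $\mathcal H\le\delta^2N$, the second moments of ${\rm Tr}\,\tilde Y$ and of $({\rm Tr}\,\tilde Y)^2-{\rm Tr}\,\tilde Y^2$ are then bounded by those of

$$\sum\phi_em_e\qquad\text{and}\qquad\Big(\sum\phi_em_e\Big)^2-\sum\phi_e^2m_e.$$

By (4.4), $m_e/N\to1/d$ in probability, and $\sum\phi_e=0$. Thus ${\rm Tr}\,\tilde Y=o_{\mathbb P}(N)$ and ${\rm Tr}\,\tilde Y^2=o_{\mathbb P}(N^2)$.

Let $\mathcal G$ be the event that $\mathcal E+\mathcal H\le\delta^2N$ when the terms in $m$ are omitted. Let $p,q$ be unit vectors which depend only on $\psi$, $w$ and the singular values of the links. We claim that

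$$\mathbb E[\,|p^\dagger\tilde Y_eq|^2;\mathcal G]\le K.\tag{6.4}$$

Indeed, $(p^\dagger\tilde Y_eq)\det D$ is the derivative of $\det D$ under $\tilde C_e\to(1+tqp^\dagger)\tilde C_e$. This derivative applies an operator of norm at most one to $\xi_e$. So the expectation is bounded by the integral of $W$ with $\Gamma_e$ replaced by $\|\Gamma_e\|$. For $|\check m_e|\le\delta_0$ the integrand is at most $KW$. By Lemma 2, the other values of $m_e$ contribute at most $e^{K(n+\delta^2N)-c\delta_0^2N}\le1$.

On $\mathcal G$ the $d-1$ vectors $\hat w_{e'}$, $e'\ne e$, have a well-conditioned Gram matrix and are almost orthogonal to $b$. There is thus a vector $p$ orthogonal to them with $p^\dagger b=1$ and $|p|\le2$. Then $p^\dagger w_e=1$, and the identity $\sum Y_{e'}=1$ gives

$$\ell_e^\dagger=p^\dagger-\sum_{e'}p^\dagger\tilde Y_{e'}.$$

Apply (6.4), summing over an orthonormal basis where necessary, and recall that $|w_e|=|Y_eb|=O_{\mathbb P}(\sqrt N)$. We find

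$$|\ell_e|=O_{\mathbb P}(\sqrt N),\qquad\ell_e^\dagger w_{e'}=O_{\mathbb P}(\sqrt N),\qquad|\tilde Yw_e|+|Yw_e|=O_{\mathbb P}(N).$$

Consequently ${\rm Tr}(Y-\tilde Y)=O_{\mathbb P}(\sqrt N)$, and

$${\rm Tr}(Y^2-\tilde Y^2)=\sum_e\phi_e\ell_e^\dagger(Y+\tilde Y)w_e=O_{\mathbb P}(N^{3/2}).$$

Finally $|Y^2b|=|\sum\phi_eYw_e|=O_{\mathbb P}(N)$. Applying (6.1) to $(Y^2)^\dagger Y^2$ gives $\|Y^2\|_2=O_{\mathbb P}(N^{3/2})$. This proves (6.3).

**6.3 A Gaussian corner**

Fix $k$, and let $U$ be the $N\times k$ matrix of the first $k$ coordinate vectors at $x_0$. Define

$$X=U^\dagger YU,\qquad R=N^{-1}U^\dagger Y^\dagger YU,\qquad Q=\gamma^2N^{-1}U^\dagger Z_{y_0x_0}^\dagger Z_{y_0x_0}U.$$

The matrices $X$ and $R$ are tight. By the Proposition and polarization, $Q-R\to0$ in probability.

Put $\bar Y=Y/N$. Randomizing the frame, we may replace $(X,R)$, up to $o_{\mathbb P}(1)$, by $(G^\dagger\bar YG,\ G^\dagger\bar Y^\dagger\bar YG)$. Here $G$ is an independent standard complex Gaussian $N\times k$ matrix.

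Given $Y$, the joint cumulants of these entries and their conjugates are sums of traces of words in $\bar Y$ and $\bar Y^\dagger$. By (6.3) and the tightness of $\|\bar Y\|_2$, only the cyclically alternating words survive. These are exactly the words which occur for $(G'^\dagger\bar YG,\ G^\dagger\bar Y^\dagger\bar YG)$, with $G'$ an independent copy of $G$. For bounded $\|\bar Y\|_2$ both pairs have uniformly exponential tails, so their limits are determined by their cumulants. Every subsequential limit therefore has the form

$$X=G_kR^{1/2},\qquad Q=R,\tag{6.5}$$

where $G_k$ is a standard complex Gaussian $k\times k$ matrix independent of $R$.

Now multiply the first $k$ rows of each $C_e$ at $x_0$ by $\phi_e$. The resulting matrix $D^\phi$ has the law of $D$. It satisfies $D^\phi ZU=UX$, so that $(D^\phi)^{-1}U=ZUX^{-1}$. Hence

$$X^{-1}=\sum_e\bar\phi_e\,U^\dagger Y_e(D^\phi)U,\qquad Q(D^\phi)=(X^{-1})^\dagger QX^{-1}.$$

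The first identity shows that $X^{-1}$ is tight, so $R$ is invertible in (6.5). In the second identity $R$ then cancels, and $Q(D^\phi)$ converges in law to $(G_kG_k^\dagger)^{-1}$. But $Q(D^\phi)$ has the law of $Q$. We conclude that, for every $k$,

$$R\longrightarrow(G_kG_k^\dagger)^{-1}\quad\text{in law.}\tag{6.6}$$

**6.4 The smallest eigenvalues**

We follow the sampling idea of [7]. For a uniform frame $U$ and a fixed $Y$, the second moments of a random projection give

$$\mathbb E\Big\|\frac NkYUU^\dagger Y^\dagger-YY^\dagger\Big\|_2^2=\frac{N(N-k)}{k(N^2-1)}\Big(\|Y\|_2^4-\frac{\|Y^\dagger Y\|_2^2}N\Big)\le\frac{\|Y\|_2^4}k.$$

Thus the ordered eigenvalues of $R/k$ approximate the $\sigma_j(Y)^2/N^2$ within $O_{\mathbb P}(k^{-1/2})$, uniformly in $N$.

The same holds when $Y$ is replaced by the inverse of a Gaussian matrix with entries of variance $1/N$. In that case $R$ has exactly the limiting law in (6.6), by the Schur complement formula, and $\|Y\|_2/N$ is tight by (6.1). Letting $N\to\infty$ and then $k\to\infty$, we see that the largest singular values have the same limit in both cases. That is, $\sigma_j(Y)/N\to2/\zeta_j$ jointly in law.

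Since $\sigma_j(Z)=1/\lambda_j$, equation (5.6) gives $2nN\lambda_j/\gamma\to\zeta_j$. This is (2.3).

**6.5 The correlation functions**

It remains to bound the moments of the number $\mathcal N$ of $\lambda_j$ below $a/(nN)$, for fixed $a$. Put $P_l=\mathbb P(\mathcal N\ge l)$.

The rotation of one row in Section 6.1 changes $\mathcal N$ by at most one. By (6.2) there is a constant $t_0$ such that it produces $|b^\dagger Yb|\le t_0$ with conditional probability at least $1/2$. Hence

$$P_l\le2\,\mathbb P(\mathcal N\ge l-1,\ |b^\dagger Yb|\le t_0).$$

Here we may take $b$ to be uniformly random. By (6.1) there is a constant $t_1$ such that the second condition has conditional probability at most $1/4$ whenever $\|Y\|_2\ge t_1N$.

If instead $\|Y\|_2<t_1N$ and $\mathcal N\ge l-1$, the second relation of (5.6) forces $1+\varrho\ge c(l-1)$. Only $l\le nN\le N^2$ matters, so this has probability $O_r(l^{-r})$ for every $r$. Therefore

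$$P_l\le\tfrac12P_{l-1}+O_r(l^{-r}).$$

By iteration, all moments of $\mathcal N$ are bounded uniformly in $N$. With (2.3), this gives convergence of all correlation functions, and in particular (2.4). Theorem 1 is proved.

## 7. A long ring

A long chiral wire with an odd number of channels is expected to develop a singular density of states at zero energy [19, 20]. The following elementary form of this effect limits any extension of Theorem 1.

**Theorem 2.** *For a ring with $V(s)=s$, let $N\to\infty$ through odd values with $L/(N\log^2N)\to\infty$. There is $c>0$ such that $\liminf\mathbb P(NL\lambda_1\le r)\ge c$ for every $r>0$. In particular (2.3) fails.*

*Proof.* Write $(D\psi)_i=C_i\psi_i-C_i'\psi_{i+1}$, with indices modulo $n$. Put $T_i=C_i'^{-1}C_i\cdots C_1'^{-1}C_1$ and $k=(N+1)/2$.

For $p\in\mathbb C^N$ take $\psi_{i+1}=T_ip$, $0\le i<n$. The only non-zero block of $D\psi$ is $C_n'(T_n-1)p$. Choose $p$ in the span of the top $k$ right singular vectors of $T_i$, and also in the span of the bottom $k$ right singular vectors of $T_n$. This is possible since $2k>N$, and it gives

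$$\lambda_1\le\|C_n'\|\,\frac{1+\sigma_k(T_n)}{\sigma_k(T_i)}\qquad(i<n).\tag{7.1}$$

Let $r_i>0$ be the $k$-th diagonal entry of the triangular factor in the QR decomposition of $T_i$. As in [21], we compare it with $\sigma_k(T_i)$. The number $r_i$ is at least the smallest singular value of the first $k$ columns of $T_i$. Likewise $1/r_i$ is at least that of the last $k$ rows of $T_i^{-1}$. The right singular vectors of $T_i$ are Haar distributed, and a $k\times k$ corner of a Haar unitary has smallest singular value at least $N^{-2}$ with probability tending to one. With such probability, for any given $i$,

$$N^{-2}\le r_i/\sigma_k(T_i)\le N^2.$$

Triangularize the factors successively, using QR for the $C_i$ and RQ for the $C_i'$. This shows that $\log r_i$ is a random walk. Each step is half the logarithm of a ratio of independent Gamma variables with parameters $N-k+1$ and $k$. These parameters are equal, so the steps are symmetric, with variance of order $1/N$ and fourth moment $O(N^{-2})$.

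By the central limit theorem, the event that $\log r_{\lfloor n/2\rfloor}\ge\sqrt{n/N}$ and $r_n\le1$ has probability bounded below. On it, apart from a set of vanishing probability, (7.1) gives $NL\lambda_1\le KnN^5e^{-\sqrt{n/N}}\to0$. ∎

## 8. Discussion

On regular bipartite lattices with $L=o(N)$, the potential enters the spectrum near zero only through the number $\tau_*$ of (2.2). The geometry enters only through $L$ and $d$. In contrast with the one-block problem, no condition on $\nu$ near zero is needed. The oscillations appear even when every link has a spectral gap.

The exclusion of a point mass in (H2) cannot simply be dropped. For a ring of Haar unitary links, $D$ is a sum of two unitary matrices. Its singular values are those of $1+\mathcal U$, where $\mathcal U$ is unitary and has a uniform overall phase. The mean density then has no dip at the origin.

Theorem 2 concerns the ring only. In higher dimension we expect the Bessel law for much larger lattices, but we have not proved it: our argument uses $L=o(N)$ to make all sites good at once. Real blocks are also not covered, since their Jacobian is $|\det D|$ and the expansion (4.2) is unavailable. Nor is the random flux problem which motivated [1], since it has $N=1$.

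## Appendix A: Integration over the lattice variables

We prove Lemma 2. We bound $\overline W$ from above and $W$ from below with the same unknown normalization, and then use the fact that the total mass of $W$ is at most one.

**Links.** Integrate (3.1), sum (3.2), and use concavity outside the range of Lemma 1. With $m_0=\lfloor N/d\rfloor$, we get for all $u$ and $m$

$$\log\big(\tilde f(u)\,\|\Gamma_m\|\,\bar e_m/\bar e_{m_0}\big)\le-cN[\chi(u)+\check m^2]+K(1+N|\eta|^2).\tag{A.1}$$

Outside that range the bound $\|\Gamma_m\|\le N$ is absorbed by the first term. Inside it, the left side is at least $-K(1+Nu^2+N\check m^2+N|\eta|^2)$.

**Factorials.** Summing over coordinate multivectors gives

$$\langle\hat\omega;1\rangle_m=\|\hat\omega^{(j)}\|^2\prod_x(N-j_x)!\Big/\prod_em_e!.$$

Since $0\le j_x\le d$ and $\sum j_x=n$, the product over $x$ is independent of $j$ up to $e^{O(n)}$. At each $y$ there remains the factor

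$$\prod_{e\ni y}\frac{(N-1-m_e)!}{m_e!}.$$

This is a discrete form of the Bethe entropy of [22]. Moving one unit from $m$ to $m'$, where $m>m'+1$, multiplies it by

$$\frac{m(N-m)}{(m'+1)(N-1-m')}\ge1,$$

because $m+m'\le N-1$. So it is largest when the $m_e$ are as equal as possible. By Taylor expansion, for $|\check m_e|\le\delta_0$ it is at least its maximum times $\exp(-K-KN\sum_{e\ni y}\check m_e^2)$.

**Sites.** We claim that $S_x\ge cE_x$. Jensen's inequality $\log a^TAa\ge a^T(\log A)a$ shows that $S_x\geq0$, with equality only at $A=1$, $z=0$. This minimum is non-degenerate, by the argument after (5.3). It remains to consider large $E_x$.

The largest of the numbers $a_e^TAa_e$ is at least one. Hadamard's inequality for the other $d-1$ vectors then gives $\det A\le K\prod_ea_e^TAa_e$. Since also $a_e^TAa_e\le d-1$,

$$S_x\ge-\tfrac1d\log\det A+c\log(1+|z|^2)-K.$$

This proves the claim. The bounds $c\det A\le|\hat w_e|^2\le d-1+|z|^2$, with Taylor expansion near the minimum, also give $\chi(g_e)\le K\chi(u_e)+KE_x$.

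**The multivector.** The columns $\hat\omega_y$ add up to a vector of squared length $|\beta|^2=\sum\beta_x^2$. Replace one column by this sum and use Hadamard's inequality. This gives

$$\|\hat\omega\|^2\le|\beta|^2e^{Kn+K\mathcal E/N}.$$

Conversely, $\|\hat\omega\|^2$ is the determinant of the following quadratic form in $(t_y)$:

$$\sum_x\Big(\Big|A_x^{1/2}\sum_{e=(x,y)}t_ya_e\Big|^2+\Big|\sum_{e=(x,y)}t_yz_e\Big|^2\Big).$$

Suppose all $A_x-1$ and $z_x$ are small. The first term then controls all differences of $t$ between neighbours of $x$. Since $\sum_{e\ni x}z_e=\beta_x$, the form is at least

$$c\sum|t_y-t_{y'}|^2+c|\beta|^2|t_{y_1}|^2.$$

Here the sum runs over a spanning tree of the network of Section 5.2, and $y_1$ is a neighbour of the site with the largest $\beta_x$. Hence $\|\hat\omega\|^2\ge c^n|\beta|^2$. There are at most $d^n$ possible $j$, so one of them satisfies $\|\hat\omega^{(j)}\|^2\ge e^{-Kn}|\beta|^2$.

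**Comparison of the integrals.** The remaining factors in (4.3) are $e^{O(n+\mathcal E/N)}$. With a common normalization $\mathcal C$, we have shown that

$$\overline W\le\mathcal C\,|\beta|^2e^{K(n+\mathcal H)-2c\mathcal E}\quad\text{everywhere},\tag{A.2}$$

$$W\ge\mathcal C\,\|\hat\omega^{(j)}\|^2e^{-K(n+\mathcal H)}\quad\text{where }\mathcal E=O(n).\tag{A.3}$$

Replace $(\theta,h)$ by $\log|\beta|^2$ and the vector $g$, which ranges over a space of dimension $2n-1$. The Jacobian is constant.

For each possible $j$, the vectors $m$ lie in a translate $m^j+\Lambda$, where $\Lambda$ is the lattice of integer vectors with zero sum at every site. We can take $m^j_e=N/d+O(1)$. To do so, split the links into $d$ perfect matchings, give these nearly equal integer weights of sum $N$, and subtract one on each $e(y)$.

Let $\Theta$ be the number of $l\in\Lambda$ with $|l|^2\le nN$. Let $\mathcal V$ be the volume, for the measure $dg\,dA\,dz'\,d|\beta|^2$, of the region

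$$|g|^2\le n/N,\qquad\|A_x-1\|,\ |z'_x|,\ |\beta|\le N^{-1/2}.$$

In this region, and for these $l$, we have $\mathcal E=O(n)$ and all $m_e\ge0$. Choosing the best $j$ at each point, (A.3) gives

$$1\ge\sum_m\int W\ge\mathcal C\,\Theta\,\mathcal V\,e^{-K(n+\mathcal H)}>0.\tag{A.4}$$

For the upper bound we use

$$\sum_e\chi(g_e)\ge\chi(|g|),\qquad2\sum_x\log(1+|z_x|^2)\ge\sum_x\log(1+|z_x'|^2)+\log(1+|\beta|^2/d).$$

The integral of $|\beta|^2e^{-c\mathcal E}$ over the continuous variables is then bounded by a product. Its factors are a radial integral in $g$ and Laplace integrals of fixed dimension. Together they are at most $e^{Kn}\mathcal V$.

Finally, consider the points of $\Lambda$ in a ball of radius $r\sqrt{nN}$. A maximal $\sqrt{nN}$-separated subset of them has at most $(1+2r)^{dn}$ elements. The ball therefore contains at most $(1+2r)^{dn}\Theta$ points, and

$$\sum_{l\in\Lambda}e^{-c|l|^2/N}\le e^{Kn}\Theta.$$

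Summing over $j$, (A.2) gives $\sum_m\int\overline We^{c\mathcal E}\le\mathcal C\,\Theta\,\mathcal V\,e^{K(n+\mathcal H)}$. With (A.4), this proves Lemma 2.
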